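\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sat}{\mathrm{sat}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information under Selfish Carrier Sensing with History-Dependent Strategies: Mean-Field Limits of Equilibria and the Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, an age of information (AoI) game is studied in which $N$ energy-constrained devices share a proportional number of channels through costly random probing. Each device may base its probing rate on its entire private history. Transmission times follow a common law with finite variance, and the horizon $T$ tends to infinity with $T=o(\log N)$. Approximate Nash equilibria are shown to exist for all parameter values. Suppose that the law has a positive hazard rate, as exponential, gamma, lognormal, and phase-type laws do, and that each of finitely many device classes is short of energy or of spectrum. It is proved that \emph{all} approximate equilibria then have the same limit: the fraction of busy channels is a constant that solves a scalar equation, and every device obtains the optimal AoI of an isolated rate-limited link. For identical devices and a positive hazard rate, the asymptotic price of anarchy is then bounded against a fully informed controller that uses the same probing mechanism. It equals one for exponential transmission times and is at most $\max_{x>0}(1-e^{-x})(1+x)/x\approx1.298$ in general. This constant cannot be lowered.
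\end{abstract}

\begin{IEEEkeywords}
Internet of things, age of information, carrier sensing, mean-field games, price of anarchy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{onitoring} applications of the Internet of Things (IoT) need fresh status information, and freshness is commonly measured by the \emph{age of information} (AoI) \cite{kaul}. In an ultra-dense deployment, devices find their own transmission opportunities by carrier sense multiple access (CSMA), and each pays for sensing from its own energy budget. A designer would like to know what AoI results when every device acts in its own interest, and how much coordination could improve it. Both questions are hard, because a selfish device need not follow a prescribed backoff rule. It can use timers, react to its age and to failed probes, and aim at moments when it expects the channels to be free.

\subsection{Existing Works}
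Our starting point is the work of Zhou and Saad \cite{zs}. They formulate an energy-constrained AoI game for multichannel CSMA with identical devices and exponential transmission times, in which each device selects one constant waiting rate. They study its stationary mean-field equilibrium (MFE), and they list heterogeneous devices and general transmission times as open directions. Narasimha, Shakkottai, and Ying analyze a related probing game, including its price of anarchy, within a parametric family of protocols \cite{nsy}. They later prove the existence of an MFE with age-dependent probing \cite{nsy2}. AoI games on a collision channel appear in \cite{gopal} for a single slot, and in \cite{saurav} for a surrogate utility of the access probabilities. The works in \cite{maatouk,chen,astra} analyze or optimize the AoI of given protocol families. That energy constraints can act as prices in medium access is observed in \cite{gkatzikis}.

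A second group of works concerns large games. Lacker \cite{lacker} shows that closed-loop equilibria of diffusion games accumulate at weak MFE, which are unique under monotonicity and convexity conditions. Long-horizon convergence to a stationary MFE is known when monotonicity fails only mildly \cite{cirant}. Small individual influence rules out punishments in large repeated games \cite{pai}. In arrival games where each customer comes once, selfish customers tend to spread out in time \cite{lariviere,haviv}.

To our knowledge, two gaps remain. First, the results on CSMA restrict the strategies or presuppose a stationary mean field, so they leave open whether the finite game has other equilibria, such as synchronized or oscillating ones. The general theorems above do not cover a game with unbounded rates, coupled energy constraints, and a congestion cost paid on entry. Second, equilibria have not been compared with the best coordinated policy, which need not be stationary.

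\subsection{Contributions}
We address both gaps for the $N$-device game with arbitrary private-history strategies, finitely many device classes, and a common transmission time law with finite variance. The population grows much faster than the horizon: $T\to\infty$ and $T=o(\log N)$. This includes the usual mean-field order of limits, $N\to\infty$ followed by $T\to\infty$.
\begin{itemize}
\item Approximate equilibria always exist (Theorem~\ref{thm:exist}).
\item If the hazard rate is positive and each class is short of energy or spectrum, then every sequence of approximate equilibria has the same constant limiting occupancy and the same limiting AoI (Theorem~\ref{thm:unique}). Neither symmetry nor stationarity is assumed.
\item For identical devices and a positive hazard rate, a fully informed controller with the same random probes and budgets improves on any equilibrium by an asymptotic factor of at most $1.298\ldots$, and this constant is sharp. For exponential transmission times, it gains nothing (Theorem~\ref{thm:poa}).
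\end{itemize}
The main new idea is a deviation in which a device postpones its whole schedule by a random delay. We combine it with the classical fact that arrivals and departures see the same occupancy \cite{cooper}. Together they take the place of a monotonicity condition.

Section~\ref{sec:model} defines the game, and Section~\ref{sec:single} treats one device. Section~\ref{sec:mfg} characterizes the equilibria, Section~\ref{sec:poa} studies their efficiency, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
Consider $N$ devices and $M$ channels over a horizon $[0,T]$. There are finitely many classes. Class $k$ is a set $\mathcal N_k$ of devices with $|\mathcal N_k|/M\to\gamma_k\in(0,\infty)$ as $M\to\infty$. Status packets reach each device of class $k$ as an independent Poisson process of rate $\lambda_k>0$, and a device always keeps its freshest packet.

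Transmission times are i.i.d.\ with a law $F$ on $(0,\infty)$ that has mean $m$, finite variance, and tail $\bar F$. A transmission cannot be aborted, and its length is learned only when it ends. \emph{Without preemption}, it delivers the packet held at its start. For exponential $F$, we also allow the scheme \emph{with preemption} of \cite{zs}, in which it delivers the packet held at its end. The AoI $\Delta_n(t)$ is $t$ minus the latest time stamp delivered by device $n$. Initially all devices are silent, and all devices and receivers hold a packet with time stamp zero.

Let $B(t)$ be the number of busy channels. A \emph{probe} instantly senses a uniformly random channel. It succeeds with probability $1-B(t-)/M$, in which case a transmission starts. A \emph{strategy} $\sigma_n$ specifies a probing rate $w_n(t)$ that vanishes during transmissions. The rate may be any predictable function of time, a private random seed, and the device's own arrivals, probe times and outcomes, and completions. It must be bounded, but the bound is arbitrary and may depend on $N$ and $T$. Formally, each device has a unit-rate Poisson process of points $(t,z,y)\in[0,\infty)^2\times(0,1)$. A point is a probe if $z<w_n(t)$, and it succeeds if $y<1-B(t-)/M$.

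A device of class $k$ pays $C_{s,k}>0$ per probe and $C_{t,k}\ge0$ per unit of transmission time.\footnote{The text of \cite{zs} describes $C_s$ as a cost per unit time. Its best-response and equilibrium formulas charge $C_s/(1-\theta)$ per update at occupancy $\theta$, which is a cost per probe. We follow the formulas.} Under a profile $\sigma$, its average AoI and average energy cost are
\begin{equation}
\bar\Delta_n(\sigma)=\frac1T\E\int_0^T\Delta_n(t)\,dt,\qquad
\bar C_n(\sigma)=\frac1T\E\Big[C_{s,k}\int_0^Tw_n(t)\,dt+mC_{t,k}Q_n\Big],
\end{equation}
where $Q_n$ counts its starts in $[0,T]$. The profile is \emph{feasible} if every device meets its budget, $\bar C_n(\sigma)\le\hat C_k$, where $\hat C_k>0$. A feasible profile is an \emph{$\epsilon$-equilibrium} if no device can lower its average AoI by more than $\epsilon$ through a unilateral deviation that meets its own budget. An \emph{equilibrium sequence} is a sequence of $\epsilon$-equilibria with $\epsilon\to0$ and
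\begin{equation}\label{eq:regime}
M\to\infty,\qquad T\to\infty,\qquad T=o(\log N).
\end{equation}

We write $\av{f}=\frac1T\int_0^Tf(t)\,dt$, use $*$ for convolution on $[0,\infty)$, and put
\[
c_k(p)=C_{s,k}\,p+mC_{t,k}.
\]
This is the mean energy of an update that needs $p$ probes on average. We will often use the following \emph{renewal bound}. The number of starts of a device in an interval of length $t$ is stochastically dominated by $\min\{j:S_1+\dots+S_j>t\}$, with $S_j$ i.i.d.\ of law $F$. Its mean is therefore at most $t/m+O(1)$, and its second moment is $O(1+t^2)$.

\section{Analysis of the Average AoI of a Single Device}\label{sec:single}
In this section, we fix a class and omit its index.

\subsection{A Private Channel}
A \emph{schedule} $\pi$ is a causal randomized rule by which a device with a private channel chooses its start times. Let $\bar\Delta_T(\pi)$ be its average AoI on $[0,T]$. Its \emph{start measure} $\nu_\pi$ gives the expected number of starts in each set of times. Define
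\begin{equation}
V_T(r)=\inf\{\bar\Delta_T(\pi):\nu_\pi([0,T])\le rT\}.
\end{equation}
This is the rate-constrained single-link problem, whose long-run version for generate-at-will sources is solved in \cite{sun}. We need only the following properties.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item The limit $V(r)=\lim_{T\to\infty}V_T(r)$ exists for $r>0$. It is convex, continuous, nonincreasing, and constant on $[1/m,\infty)$. Moreover, $V(r)-1/(2r)$ is nonnegative and bounded.
\item (Flat schedules.) For all $r,\delta>0$, there are $h\in(0,1]$, $T_0$, and a nondecreasing function $g\ge0$ with $g(\infty)<r$ such that the following holds. For every measurable $d:[0,\infty)\to[0,h]$, some schedule has as its start measure the image of $g(t)\,dt$ under $t\mapsto t+d(t)$, and has average AoI at most $V(r)+\delta$ for all $T\ge T_0$.
\item (Delay.) Let $G$ be a law on $[0,\infty)$ with finite variance. For every $\pi$ and $T\ge1$, some schedule with start measure $\nu_\pi*G$ has average AoI at most $\bar\Delta_T(\pi)+b_GT^{-1/2}(1+\bar\Delta_T(\pi))$, where $b_G$ depends only on $G$.
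\item Without preemption, $V(r)\le\beta V(\beta r)$ for all $\beta\ge1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:V}.
\end{IEEEproof}

Let $V^{\min}=V(1/m)$, and let $r^{\sat}>0$ be the smallest rate at which $V$ equals $V^{\min}$. By convexity, $V$ is strictly decreasing on $(0,r^{\sat}]$. By monotonicity and continuity, $V_T(r_T)\to V(r)$ whenever $r_T\to r>0$.

\subsection{A Deterministic Environment}
An \emph{environment} is a continuous function $u:[0,T]\to(0,1]$. In environment $u$, a probe at time $t$ succeeds if $y<u(t)$. Let $\bar\Delta(\sigma_n|u)$ and $\bar C(\sigma_n|u)$ be the resulting costs of a strategy. If its Poisson points are regarded as part of the seed, the strategy becomes a schedule $\pi$. Its starts have intensity $w_n(t)u(t)$, so its energy cost equals
\begin{equation}\label{eq:price}
\bar C(\pi|u)\triangleq\frac1T\int_{[0,T]}c\big(1/u(t)\big)\,\nu_\pi(dt).
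\end{equation}
Thus $1/u$ acts as a price. Conversely, any schedule $\pi$ defines a strategy $\pi^w$ that runs $\pi$ on a virtual clock. Whenever $\pi$ calls for a start, the clock is paused and the device probes at rate $w$ until it succeeds. Arrivals during pauses are hidden from $\pi$.

\begin{lemma}\label{lem:impl}
The total pause $Z(t)$ up to time $t$ satisfies $\E Z(t)\le\nu_\pi([0,t])/(w\min_{[0,t]}u)$. Moreover,
\[
\bar\Delta(\pi^w|u)\le\bar\Delta_T(\pi)+2\E Z(T),\qquad \limsup_{w\to\infty}\bar C(\pi^w|u)\le\bar C(\pi|u).
\]
\end{lemma}
\begin{IEEEproof}
The arrivals seen on the virtual clock are again Poisson, so the virtual process has the law of $\pi$. Each real start by time $t$ corresponds to a virtual start by time $t$, and starts have intensity $wu$ during pauses. This bounds $\E Z(t)$. Outside pauses, the real AoI exceeds the virtual one by at most $Z(T)$. During pauses, it is at most $T$. This bounds the AoI. Finally, each start is displaced by at most $Z(T)$, which tends to zero in probability as $w\to\infty$. Since $1/u$ is bounded and uniformly continuous, the renewal bound and the Cauchy--Schwarz inequality give the last claim.
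\end{IEEEproof}

\section{A Mean-Field Characterization of the Equilibria}\label{sec:mfg}
\subsection{The Mean Field of a Strategy Profile}
Fix a profile $\sigma$. For a continuous $u:[0,T]\to[0,1]$, run all devices independently with success probability $u(t)$, and let $M\theta_u(t)$ be the expected number that are transmitting at time $t$. If $\bar w$ bounds the rates, then using the same Poisson points for $u$ and $u'$ gives
\[
|\theta_u(t)-\theta_{u'}(t)|\le\frac NM\bar w\int_0^t|u-u'|.
\]
By Picard iteration, $u=(1-\theta_u)^+$ has a unique solution, which we call the \emph{mean field} of $\sigma$.

For this $u$, let $\nu_n(t)=u(t)\E w_n(t)$ be the start density of device $n$. Put $\nu=\frac1M\sum_n\nu_n$ and $a=\frac1M\sum_n\E w_n$. Then $\theta_u=\nu*\bar F$ is Lipschitz, and $\dot\theta_u=\nu-\nu*F\le a(1-\theta_u)^+$ almost everywhere. Consequently,
\begin{equation}\label{eq:mf}
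u=1-\nu*\bar F,\qquad \dot u=\nu*F-\nu,\qquad u(t)\ge\exp\Big(-\int_0^ta\Big)>0.
\end{equation}

The next lemma shows that a device faces nearly this environment even when it deviates. Put $\epsilon_N=N^{-1/20}$. A strategy is \emph{truncated} if $\int_0^Tw_n\le N^{1/16}$ always holds.

\begin{lemma}\label{lem:dec}
Under \eqref{eq:regime}, the following holds for all large $N$. Let $\sigma$ be any profile that meets all budgets either in the true system or in its mean field $u$. Let $\sigma'$ be any strategy of any device $n$.
\begin{enumerate}
\item Under $\sigma$, we have $\E\sup_{t\le T}|1-B(t)/M-u(t)|\le\epsilon_N$.
\item We have $|\bar\Delta_n(\sigma',\sigma_{-n})-\bar\Delta(\sigma'|u)|\le\epsilon_N$ and $\bar C(\sigma'|u)\le\bar C_n(\sigma',\sigma_{-n})+\epsilon_N$. If $\sigma'$ is truncated, then also $\bar C_n(\sigma',\sigma_{-n})\le\bar C(\sigma'|u)+\epsilon_N$.
\item Stopping $\sigma'$ when its integrated rate reaches $N^{1/16}$ does not increase $\bar C(\sigma'|u)$, and it changes $\bar\Delta(\sigma'|u)$ by at most $\epsilon_N$.
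\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dec}.
\end{IEEEproof}

\subsection{Equilibrium Analysis}
At a constant occupancy $\theta$, a device of class $k$ can afford and make use of the update rate
\[
r_k(\theta)=\min\Big\{r_k^{\sat},\ \frac{\hat C_k}{C_{s,k}/(1-\theta)+mC_{t,k}}\Big\}.
\]
This function is positive, continuous, and nonincreasing on $[0,1)$, and it tends to zero as $\theta\to1$. Hence the equation
\begin{equation}\label{eq:fixed}
\theta=m\sum_k\gamma_k\,r_k(\theta)
\end{equation}
has a unique solution $\theta^*\in(0,1)$. Put $r_k^*=r_k(\theta^*)$.

\begin{theorem}\label{thm:exist}
For all parameter values and every sequence of systems satisfying \eqref{eq:regime}, there is an equilibrium sequence with
\begin{equation}\label{eq:aoi}
\max_k\max_{n\in\mathcal N_k}\big|\bar\Delta_n(\sigma)-V_k(r_k^*)\big|\to0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
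See Appendix~\ref{app:exist}.
\end{IEEEproof}

Our main result excludes all other limits under two conditions.
\begin{itemize}
\item[(A1)] \emph{Positive hazard rate.} The absolutely continuous part of $F$ has a density $f$ that is positive almost everywhere on $\{s>0:\bar F(s)>0\}$.
\item[(A2)] \emph{Scarcity.} For every class, $\bar r_k\triangleq\min\{\hat C_k/c_k(1),\,1/(m\gamma_k)\}<r_k^{\sat}$.
\end{itemize}
Condition (A1) holds for all gamma, Weibull, lognormal, and phase-type laws. It also holds for the minimum of an arbitrary duration and an independent exponential time of arbitrarily small rate. The rate $r_k^{\sat}$ depends on neither $\gamma_k$ nor $\hat C_k$, so (A2) holds whenever each class is dense enough or has a small enough budget.

\begin{theorem}\label{thm:unique}
Under (A1) and (A2), every equilibrium sequence satisfies \eqref{eq:aoi} and
\begin{equation}\label{eq:flat}
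\frac1T\E\int_0^T\Big|\frac{B(t)}M-\theta^*\Big|\,dt\to0.
\end{equation}
For identical devices under (A1) alone, every equilibrium sequence satisfies $\limsup\max_n\bar\Delta_n(\sigma)\le V(r^*)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:unique}.
\end{IEEEproof}

The idea of the proof is as follows. Starts and completions see the same prices, so delaying a schedule by a random transmission time costs nothing on average. In equilibrium, no delay can save energy. It follows that almost no such delay can cost extra energy either. The mean price paid at a start therefore equals the mean price seen during a transmission. The latter is weighted toward crowded moments, so it exceeds the time average of the price unless the occupancy is constant. But any device can obtain the time average by using a flat schedule.

For identical devices, exponential $F$, and a binding budget, \eqref{eq:fixed} gives the occupancy in Case~2 of \cite[Theorem~3]{zs}.\footnote{That theorem also lists a Case~3 with no MFE. This case is empty: in the notation of \cite{zs}, its first inequality is equivalent to $\theta^*\ge\gamma\lambda/(\lambda+\mu)$, which contradicts its second.} The AoI, however, is different. As $r^*\to0$, the constant-rate formulas of \cite{zs} give $1/r^*+O(1)$, whereas $V(r^*)=1/(2r^*)+O(1)$.

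It is also observed in \cite{zs} that the equilibrium AoI can grow with the arrival rate. This does not happen for $V(r^*)$. For identical devices, $V(r^*)=V(r^\circ)$, where $r^\circ$ is the rate obtained from \eqref{eq:fixed} without the cap $r^{\sat}$. The rate $r^\circ$ does not depend on $\lambda$, and $V$ is nonincreasing in $\lambda$ because a schedule can disregard arrivals.

\section{The Price of Anarchy}\label{sec:poa}
A \emph{centralized policy} chooses all probing rates as bounded predictable functions of the joint history of all devices. Probes are still random, and the same budgets apply. The following bound holds in every finite system.

\begin{lemma}\label{lem:conv}
Under any centralized policy, let $\mathcal P$ be the expected number of probes in $[0,T]$. Put $x=m\mathcal P/(MT)$ and $y=\E\av{B}/(M+1)$. Then $y\le1-e^{-x}$. If $F$ is exponential, then $y\le x/(1+x)$.
\end{lemma}
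\begin{IEEEproof}
Let transmission $j$ have length $S_j$ and find $B_j$ channels busy, and put $\psi(b)=M/(M-b)$. Starts have intensity $(1-B(t-)/M)\sum_nw_n(t)$, so $\E\sum_j\psi(B_j)\le\mathcal P$. Among the transmissions in progress at time $t$, the $i$-th to start found at least $i-1$ channels busy. Since $S_j$ is independent of the history up to its start,
\[
m\mathcal P\ge\E\sum_j\psi(B_j)S_j\ge\E\int_0^T\sum_{i=0}^{B(t)-1}\psi(i)\,dt\ge M\,\E\int_0^T\log\frac{M+1}{M+1-B(t)}\,dt.
\]
Jensen's inequality gives $x\ge-\log(1-y)$.

For exponential $F$, completions have intensity $B(t-)/m$. Each jump of $B$ from $b$ to $b-1$ is preceded by a distinct jump from $b-1$ to $b$. Hence
\[
m\mathcal P\ge\E\int_0^TB(t)\,\psi(B(t)-1)\,dt=M\,\E\int_0^T\frac{B(t)}{M+1-B(t)}\,dt,
\]
and Jensen's inequality gives $x\ge y/(1-y)$.
\end{IEEEproof}

Define
\[
\rho_0=\max_{x>0}\frac{(1-e^{-x})(1+x)}x\approx1.298.
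\]
The maximizer $x_0\approx1.793$ solves $e^x=1+x+x^2$. Let $\rho=1$ if $F$ is exponential, and $\rho=\rho_0$ otherwise. For identical devices, let $\mathrm{OPT}$ be the infimum of $\frac1N\sum_n\bar\Delta_n$ over feasible centralized policies, and put $\mathcal R(\sigma)=\frac1N\sum_n\bar\Delta_n(\sigma)/\mathrm{OPT}$.

\begin{theorem}\label{thm:poa}
\begin{enumerate}
\item Take any feasible centralized policies with $M,T\to\infty$, and let $D_k$ be the mean of $\bar\Delta_n$ over class $k$. Then $\liminf\max_kD_k/V_k(r_k^*)\ge1/\rho$.
\item For identical devices under (A1), every equilibrium sequence satisfies $\limsup\mathcal R(\sigma)\le\rho$. In particular, $\mathcal R(\sigma)\to1$ for exponential $F$, with or without preemption.
\item For every $\rho'<\rho_0$, there are systems of identical devices satisfying (A1) and (A2) in which every equilibrium sequence has $\liminf\mathcal R(\sigma)>\rho'$.
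\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:poa}.
\end{IEEEproof}

Part 1) says that no controller improves the limiting AoI of all classes by a factor larger than $\rho$. In part 3), transmission times are nearly constant and the better policy is slotted. All channels empty together, so the first probes of each slot are cheap. Selfish devices cannot sustain this pattern, by Theorem~\ref{thm:unique}.

\section{Conclusion}\label{sec:conc}
In this paper, we have shown that, under a positive hazard rate and scarcity, all approximate equilibria of the ultra-dense CSMA game with $T=o(\log N)$ lead to one occupancy and one AoI per class. For identical devices and a positive hazard rate, we have found the sharp worst-case price of anarchy in this regime.

Three questions remain open. First, our results on equilibria do not cover much longer horizons, over which devices might detect and punish deviations statistically, as in \cite{phan}. Second, for laws that violate (A1), such as exactly constant transmission times, Theorem~\ref{thm:exist} and part 1) of Theorem~\ref{thm:poa} still apply, but we have not excluded other equilibria. Third, we have not modeled collisions caused by sensing delay.

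\appendices

\section{Proof of Lemma~\ref{lem:V}}\label{app:V}
The function $V_T$ is nonincreasing, and it is convex because schedules can be mixed. With $j$ starts, the area under the AoI is at least $T^2/(2(j+1))$. Hence $V_T(r)\ge T/(2(rT+1))$ by Jensen's inequality.

Let $\tau$ be the first delivery time of a packet with a positive time stamp. We have $\Delta(t)=t$ for $t<\tau$, and $\Delta(t)\ge\Delta(\ell)-(\ell-t)$ for $t\le\ell$. Since $\Delta(\ell)\le\ell$, it follows that
\begin{equation}\label{eq:triangle}
\max\{\Delta(\ell),\,\tau\wedge\ell\}^2\le2\int_0^\ell\Delta(t)\,dt.
\end{equation}

\emph{Blocks.} Let $\pi$ have at most $r\ell$ expected starts in $[0,\ell]$. A \emph{block} runs $\pi$ up to time $\ell$, lets any current transmission finish, waits for the next arrival, and transmits it. Let $L=\ell+Y$ be its length and $Q$ its number of starts. Both have finite second moments. Below, $\Delta$ and $\tau\le L$ refer to a block that begins with zero AoI.

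Run blocks one after another, each seeing only its own arrivals. When a block calls for a start at real time $t$, which we call the \emph{nominal} time, pause its clock for $d(t)$ and then transmit. After the completion, pause for a further $h-d(t)$. Hide the arrivals that occur during pauses. The blocks are then i.i.d., their real lengths are $L'=L+hQ$, and the law of the nominal times does not depend on $d$.

Begin the first block at an independent time $b$ with density $\Pr[L'>t]/\E L'$. Then $\E b<\infty$, and blocks begin with constant intensity $1/\E L'$. The nominal times thus have density $g(t)$, equal to $1/\E L'$ times the expected number of nominal times within $t$ of the beginning of a block. This function is nondecreasing, and $g(\infty)=\E Q/\E L'\le r+1/\ell$.

If the true AoI at the beginning of a block is $\Delta_0$, then the true area over the block is at most
\[
\int_0^L\Delta+\Delta_0\tau+hQL+hQ(\Delta_0+L+hQ),
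\]
where the last term covers the pauses. For the first block, $\Delta_0=b$. For later blocks, $\Delta_0$ is at most $h$ plus the last transmission time of the preceding block. In both cases, $\Delta_0$ is independent of the block itself. The period before $b$ contributes $\E(b\wedge T)^2/2=o(T)$. Summing over the blocks that begin in $[0,T]$ by Wald's identity, we find that the average AoI is at most
\[
\frac{\E[\int_0^L\Delta+2hQL+h^2Q^2]+(m+h)\E[\tau+hQ]}{\E L'}+o(1)
\]
as $T\to\infty$, uniformly in $d$. As $h\to0$, the fraction tends to $\Gamma=(\E\int_0^L\Delta+m\E\tau)/\E L$.

\emph{Parts 1) and 2).} Let $\overline V=\limsup_TV_T$ and $\underline V=\liminf_TV_T$. If $\pi$ is silent, then $g(\infty)\le1/\ell$ and $\Gamma=\E L^2/(2\E L)+m\le\ell/2+O(1)$, uniformly in $\ell>0$. Thus $\overline V(r)\le1/(2r)+O(1)$. Being finite and convex, $\overline V$ is continuous on $(0,\infty)$.

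Next, choose $\ell\to\infty$ and schedules $\pi$ as above with $\bar\Delta_\ell(\pi)\to\underline V(r)$. The squared residual transmission time at $\ell$ is at most $\ell^{1/2}+\sum_jS_j^2\mathbf 1(S_j>\ell^{1/4})$, where the sum is over the starts in $[0,\ell]$. Wald's identity and the finite variance of $F$ give $\E Y^2=o(\ell)$. By \eqref{eq:triangle} and the Cauchy--Schwarz inequality,
\[
\E\int_\ell^L\Delta\le\E[\Delta(\ell)Y+Y^2/2]=o(\ell),\qquad \E\tau\le\E[\tau\wedge\ell]+\E Y=o(\ell).
\]
Hence $\Gamma\le\underline V(r)+o(1)$, and so $\overline V(r')\le\underline V(r)$ for every $r'>r$. Continuity gives $\overline V=\underline V$. Applying the construction at a rate slightly below $r$ proves part 2). For $r>1/m$ and large $T$, the rate constraint is void by the renewal bound. This completes part 1).

\emph{Part 3).} Draw $s$ from $G$, stay silent until $s$, and then run $\pi$ on the later arrivals. The true AoI exceeds the simulated one by at most $s$, and only until time $s+\tau$. By \eqref{eq:triangle}, the expected extra area given $s$ is at most $s^2/2+s\sqrt{2T\bar\Delta_T(\pi)}$. Average over $s$ and divide by $T$.

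\emph{Part 4).} Retain each arrival with probability $1/\beta$, and treat a transmission of length $S$ as if it lasted $\beta S$. With $\beta$ as the unit of time, this reproduces the original system, on which we run $\pi$. Real deliveries are no later and no staler than the simulated ones. Hence $V_{\beta T}(r)\le\beta V_T(\beta r)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
We use the standard coupling with independent particles \cite{sznitman}, arranged so that no bound on the probing rates is needed. All estimates are uniform in $\sigma$, $\sigma'$, and $n$.

Choose a constant $c>1+(N/M)\max_k\hat C_k/C_{s,k}$, valid for all $N$. Let $t_1$ be the largest $t\le T$ with $\int_0^ta\le cT$. By \eqref{eq:mf}, $u\ge e^{-cT}=N^{-o(1)}$ on $[0,t_1]$.

Run the profile $(\sigma',\sigma_{-n})$ twice with the same arrivals, seeds, Poisson points, and sequences of transmission times. The first run is the true system. The second, marked by tildes, takes place in environment $u$, so its devices are independent. Put $W_i=\int_0^{t_1}w_i$ and $\tilde W_i=\int_0^{t_1}\tilde w_i$.

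The process $\int\tilde w_iu$ is the compensator of the number of starts of device $i$. Their difference is a martingale whose second moment is the expected number of starts. The renewal bound therefore gives
\begin{equation}\label{eq:L2}
(\E\tilde W_i^2)^{1/2}\le e^{cT}O(T)=N^{o(1)}.
\end{equation}
Let $\Lambda(t)=\frac1M\sum_i\int_0^t\tilde w_i$. By \eqref{eq:L2}, $\Lambda(t_1)$ has mean at most $cT+o(1)$ and variance at most $N^{-1+o(1)}$. Thus $\Pr[\Lambda(t_1)>cT+1]\le N^{-1+o(1)}$.

Next, $\tilde B$ is the total number of starts minus the total number of completions. Each total is nondecreasing, has a continuous mean of size $O(NT)$, and has variance $O(NT^2)$. For each, apply Chebyshev's inequality with deviation $N^{3/4}/8$ on a grid of $O(TN^{1/4})$ times between which the mean grows by at most $N^{3/4}/8$. Only one device deviates, so $|\E\tilde B-M(1-u)|\le1$. Hence the first time $\zeta$ at which $|\tilde B-M(1-u)|>N^{3/4}$ satisfies $\Pr[\zeta\le t_1]=O(T^3N^{-1/4})$.

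Say that a device \emph{splits} at its first probe that has different outcomes in the two runs. Until then, its two histories agree. Let $Y(t)$ count the devices that have split, and put $X(t)=|1-B(t)/M-u(t)|$. Before $\zeta$, we have $MX\le Y+N^{3/4}$. Device $i$ splits with intensity at most $\tilde w_i(t)X(t-)$. So, up to $\zeta$, the intensity of $Y$ is at most $\dot\Lambda(t)(Y(t-)+N^{3/4})$. Therefore
\[
(Y(t)+N^{3/4})\,e^{-\Lambda(t)},
\]
stopped at $\zeta\wedge t_1$, is a nonnegative supermartingale. It exceeds $N^{7/8}$ with probability at most $N^{-1/8}$. Combining the three probability estimates, we obtain
\begin{equation}\label{eq:X}
\Pr\Big[\sup_{t\le t_1}X(t)>\xi\Big]\le N^{-1/8+o(1)},\qquad \xi=\frac{N^{7/8}e^{cT+1}}M=N^{-1/8+o(1)}.
\end{equation}
The probability that device $i$ splits by time $t_1$ is at most the probability in \eqref{eq:X} plus $\xi\,\E\tilde W_i$. It is thus at most some $q=N^{-1/8+o(1)}$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality,
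\begin{equation}\label{eq:W}
\E\tilde W_i\le\E W_i+N^{-1/16+o(1)}.
\end{equation}

We now show that $t_1=T$. This is immediate if $\sigma$ meets the budgets in $u$. If it meets them in the true system, take $\sigma'=\sigma_n$ and sum \eqref{eq:W} over $i$. This gives $\int_0^{t_1}a\le(c-1)T+o(1)<cT$, which forces $t_1=T$.

Part 1) now follows from \eqref{eq:X}. For part 2), the two average AoIs differ by at most $Tq$, and the two expected numbers of starts differ by $O(T\sqrt q)$. The probing costs are compared by \eqref{eq:W} and, for a truncated strategy, by $\E W_n\le\E\tilde W_n+N^{1/16}q$. For part 3), \eqref{eq:L2} shows that the stopping occurs with probability at most $N^{-1/8+o(1)}$, and the AoI never exceeds $T$. All these errors are $o(\epsilon_N)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
Fix $\delta>0$. For each class, let $\pi_k$ be the flat schedule of Lemma~\ref{lem:V} for $(r_k^*,\delta)$, with $d=0$. Its start density $g_k$ increases to some $r_k'<r_k^*$, and $V_k(r_k')\le V_k(r_k^*)+\delta$. Since $V_k$ is strictly decreasing on $(0,r_k^*]$, we have $r_k'\to r_k^*$ as $\delta\to0$. The function $\theta^\circ=\sum_k\gamma_k\,g_k*\bar F$ increases to $\theta'=m\sum_k\gamma_kr_k'<\theta^*$.

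Let every device of class $k$ use $\pi_k^w$ with $w=T^2$. These strategies are truncated for large $N$. Let $u$ be their mean field. Let $t_1$ be the first time at which $u=1-\theta^*$, or $T$ if there is none.

By Lemma~\ref{lem:impl}, $\E Z(t_1)=O(1/T)$. At a time $t\le t_1$, the real transmission status of a device can differ from that of its schedule at virtual time $t$ only in two cases: $Z(t)>T^{-1/2}$, or the schedule has a start or completion in $[t-T^{-1/2},t]$. Both have probability $O(T^{-1/2})$, because starts and completions have densities at most $r_k'$. Hence $u=1-\theta^\circ+o(1)$ uniformly on $[0,t_1]$. As $\theta'<\theta^*$, this forces $t_1=T$ for large $N$.

In environment $u$, each device spends at most $r_k'c_k(1/(1-\theta^*))\le\hat C_kr_k'/r_k^*<\hat C_k$. By Lemmas~\ref{lem:impl} and~\ref{lem:dec}, the profile is feasible for large $N$, and each device has average AoI at most $V_k(r_k^*)+\delta+o(1)$.

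Now consider any strategy of a device that meets its budget against this profile, including the prescribed one. By Lemma~\ref{lem:dec}, it spends at most $\hat C_k+o(1)$ in environment $u$. For a fixed $t_0$, it makes $O(1)$ expected starts before $t_0$. Each later start costs at least $c_k(1/(1-\theta^\circ(t_0)))-o(1)$. Letting $t_0\to\infty$ shows that its start rate is at most $\hat C_k/c_k(1/(1-\theta'))+o(1)$. Its average AoI is therefore at least $V_k(r_k(\theta'))-o(1)$, in $u$ and hence in the true system.

As $\delta\to0$, both $V_k(r_k^*)+\delta$ and $V_k(r_k(\theta'))$ tend to $V_k(r_k^*)$. Letting $\delta$ tend to zero slowly enough along the sequence completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
Let $u$ be the mean field of the $\epsilon$-equilibrium $\sigma$. Put $p=1/u$, $J_n=\bar\Delta(\sigma_n|u)$, and $R_n=\av{\nu_n}$. By Lemma~\ref{lem:dec}, it suffices to prove the claims for $J_n$ and $1-u$. For $n\in\mathcal N_k$, Lemma~\ref{lem:dec} and \eqref{eq:price} give
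\begin{equation}\label{eq:budget}
C_{s,k}\av{\nu_np}+mC_{t,k}R_n\le\hat C_k+\epsilon_N,
\end{equation}
and $J_n\ge V_{k,T}(R_n)$ by definition. In particular, $\av{\nu p}$ is bounded. It is enough to argue along subsequences, so we may assume that
\[
1+m\av{\nu p}\to P\in[1,\infty).
\]
By the renewal bound, there is a constant $b$ that bounds the integral of $\nu$ over every interval of length at most one. Together with \eqref{eq:mf} and the finite variance of $F$, this gives
\begin{equation}\label{eq:little}
\av{u}=1-m\av{\nu}+\frac1T\int_0^T\nu(t)\int_{T-t}^\infty\bar F(s)\,ds\,dt=1-m\av\nu+o(1).
\end{equation}
All $o(1)$ terms below are uniform over the devices.

\emph{Step 1: Best responses.} For $n\in\mathcal N_k$ and any schedule $\pi$ of class $k$, we claim that
\begin{equation}\label{eq:BR}
\bar C(\pi|u)\le\hat C_k+\epsilon_N\quad\Longrightarrow\quad J_n\le\bar\Delta_T(\pi)+o(1).
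\end{equation}
Replace $\pi$ by silence with probability $3\epsilon_N/\hat C_k$. The energy cost becomes at most $\hat C_k-2\epsilon_N$, and the AoI grows by $O(T\epsilon_N)=o(1)$. Apply Lemma~\ref{lem:impl} with $w$ so large that neither cost grows by more than $\epsilon_N$, and truncate. By Lemma~\ref{lem:dec}, the resulting deviation meets the budget in the true system. The equilibrium property gives \eqref{eq:BR}.

By \eqref{eq:budget} and \eqref{eq:BR}, any device can copy any other of its class. Hence
\begin{equation}\label{eq:equal}
\max_{n\in\mathcal N_k}J_n-\min_{n\in\mathcal N_k}J_n\to0.
\end{equation}
Since $p\ge1$ and $u\ge0$, \eqref{eq:budget} and \eqref{eq:little} show that the mean of $R_n$ over class $k$ is at most $\bar r_k+o(1)$. So some device of the class has $J_n\ge V_k(\bar r_k)-o(1)$. By (A2) and \eqref{eq:equal},
\begin{equation}\label{eq:NS}
\liminf\min_{n\in\mathcal N_k}J_n>V_k^{\min}\quad\text{for every }k.
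\end{equation}
This is the only use of (A2).

\emph{Step 2: Starts and completions see the same prices.} By \eqref{eq:mf} and $u(0)=1$,
\[
\av{(\nu*F)p}-\av{\nu p}=\av{\dot u/u}=\frac{\log u(T)}T\le0.
\]
Fix $\kappa\in(0,1/m)$, and put $\phi=\min\{\bar F,f/\kappa\}$ and $m_\kappa=\int_0^\infty\phi$. By (A1), $m_\kappa\uparrow m$ as $\kappa\downarrow0$. Since $\kappa\phi\le f$, there is a law $G$ with finite variance such that $F(ds)=\kappa\phi(s)\,ds+(1-\kappa m_\kappa)G(ds)$. Thus
\begin{equation}\label{eq:cross}
\kappa\av{(\nu*\phi)p}+(1-\kappa m_\kappa)\av{(\nu*G)p}\le\av{\nu p}.
\end{equation}

The price may have short spikes, which a device can avoid by waiting briefly. For $h\in(0,1]$, let $p_h(t)=\min_{[t,t+h]}p$ for $t\le T-h$, and $p_h(t)=1$ for $t>T-h$. Multiplying $u=1-\nu*\bar F$ by $p$ gives
\[
\big(1-\nu*(\bar F-\phi)\big)\,p=1+(\nu*\phi)\,p.
\]
The bracket on the left is nonnegative, and its integral over $[t,t+h]$ is at least $h-b(m-m_\kappa)$. Integrating over $[t,t+h]$, and then over $t\in[0,T-h]$, yields
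\begin{equation}\label{eq:window}
\Big(1-\frac{b(m-m_\kappa)}h\Big)\av{p_h}\le1+\av{(\nu*\phi)p}+o(1).
\end{equation}
With $\kappa$ small and fixed, \eqref{eq:cross} and \eqref{eq:window} show that $\av{p_h}=O(1)$ for each fixed $h$.

Given $r,\delta>0$, take the flat schedule of Lemma~\ref{lem:V} and its value of $h$. Let $t+d(t)$ be the earliest minimizer of $p$ on $[t,t+h]$ for $t\le T-h$, and let $d(t)=h$ afterwards. The resulting schedule $\pi_{r,\delta}$ satisfies, for large $T$,
\begin{equation}\label{eq:flatdev}
\bar\Delta_T(\pi_{r,\delta})\le V_k(r)+\delta,\qquad \bar C(\pi_{r,\delta}|u)\le r\,c_k(\av{p_h})=O(1).
\end{equation}

\emph{Step 3: A delay cannot save energy.} For fixed $\kappa$, we claim that
\begin{equation}\label{eq:delay}
\av{(\nu_n*G)p}\ge\av{\nu_np}-o(1).
\end{equation}
Suppose instead that, along a subsequence, some device $n$ of a fixed class $k$ has $\av{(\nu_n*G)p}\le\av{\nu_np}-\eta$ for a fixed $\eta>0$. Regard $\sigma_n$ in environment $u$ as a schedule, and delay it using part 3) of Lemma~\ref{lem:V}. The delayed schedule has AoI at most $(1+o(1))J_n+o(1)$. Since $\av{\nu_n*G}\le R_n$, its energy cost is at most $\hat C_k+\epsilon_N-C_{s,k}\eta$.

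Fix $\delta>0$, and replace this schedule by $\pi_{1/m,\delta}$ with probability $\beta$. By \eqref{eq:flatdev}, the mixture meets the budget for a sufficiently small fixed $\beta>0$. Then \eqref{eq:BR} gives
\[
J_n\le(1-\beta+o(1))J_n+\beta(V_k^{\min}+\delta)+o(1).
\]
Thus $\limsup J_n\le V_k^{\min}+\delta$ for every $\delta>0$, which contradicts \eqref{eq:NS}. This proves \eqref{eq:delay}.

Sum \eqref{eq:delay} over $n$, divide by $M$, and substitute in \eqref{eq:cross}. We obtain $\av{(\nu*\phi)p}\le m\av{\nu p}+o(1)$. Insert this in \eqref{eq:window}, take the upper limit, and then let $\kappa\downarrow0$. The result is
\begin{equation}\label{eq:key}
\limsup\av{p_h}\le P\quad\text{for every }h\in(0,1].
\end{equation}

\emph{Step 4: No device pays more than $P$ per update.} Put $\hat r_k=\hat C_k/c_k(P)$. By \eqref{eq:flatdev} and \eqref{eq:key}, the schedule $\pi_{r,\delta}$ eventually meets the budget whenever $r<\hat r_k$. By \eqref{eq:BR} and the continuity of $V_k$,
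\begin{equation}\label{eq:upper}
J_n\le V_k(\hat r_k)+o(1),\qquad n\in\mathcal N_k.
\end{equation}
Now \eqref{eq:NS} implies $\hat r_k<r_k^{\sat}$. Since $J_n\ge V_{k,T}(R_n)$ and $V_k$ is strictly decreasing below $r_k^{\sat}$, we have $R_n\ge\hat r_k-o(1)$. Then \eqref{eq:budget} gives $\av{\nu_np}\le\hat r_kP+o(1)$.

Put $\vartheta=m\sum_k\gamma_k\hat r_k$ and $v=1/P$. Summing the last inequality over $n$ gives $P-1\le\vartheta P$. Summing the lower bounds on $R_n$ and using \eqref{eq:little}, we conclude that
\begin{equation}\label{eq:sandwich}
\limsup\av u\le1-\vartheta\le v.
\end{equation}

\emph{Step 5: The occupancy is constant.} Let $u_h=1/p_h$. For $t\le T-h$, we have $0\le u_h(t)-u(t)\le\int_t^{t+h}|\dot u|$. Also $\av{|\dot u|}\le2\av\nu=O(1)$. Hence $\av{|u_h-u|}=O(h)$. Since $p_h\ge1$, \eqref{eq:key} and \eqref{eq:sandwich} give
\[
\av{(u_h-v)^2}\le\av{(u_h-v)^2p_h}=\av{u_h}-2v+v^2\av{p_h}\le O(h)+o(1).
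\]
As $h$ is arbitrary, $\av{|u-v|}\to0$. By \eqref{eq:sandwich}, $v=1-\vartheta$. Thus $\hat r_k=r_k(\vartheta)$, and $\vartheta$ solves \eqref{eq:fixed}. So $\vartheta=\theta^*$ and $\hat r_k=r_k^*$, which proves \eqref{eq:flat}.

By \eqref{eq:little}, $\av\nu\to\sum_k\gamma_kr_k^*$. Since $R_n\ge r_k^*-o(1)$ for all devices, the mean of $R_n$ over class $k$ tends to $r_k^*$. Some device of each class therefore has $J_n\ge V_k(r_k^*)-o(1)$. Together with \eqref{eq:equal} and \eqref{eq:upper}, this proves \eqref{eq:aoi}.

\emph{Identical devices without (A2).} Every subsequence has a further subsequence on which either \eqref{eq:NS} holds or $\limsup\min_nJ_n\le V^{\min}$. In the first case, the proof above applies. In the second, \eqref{eq:equal} gives $\limsup\max_nJ_n\le V^{\min}\le V(r^*)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:poa}}\label{app:poa}
\emph{Part 1).} Under a centralized policy, each device follows a schedule whose seed consists of all randomness other than its own arrivals and transmission times. Let $R_k$ be the mean start rate in class $k$. By convexity, $D_k\ge V_{k,T}(R_k)$.

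If the claim fails, then along a subsequence all $D_k$ and $R_k$ converge, and
\[
\lim D_k<V_k(r_k^*)/\rho\le V_k(\rho r_k^*)\quad\text{for every }k.
\]
The second inequality is trivial for $\rho=1$, and it is part 4) of Lemma~\ref{lem:V} otherwise. It follows that $\lim R_k>\rho r_k^*$ and $r_k^*<r_k^{\sat}$. The latter means that $\hat C_k=r_k^*c_k(1/(1-\theta^*))$. Since $R_k>r_k^*$ eventually, the budget leaves class $k$ a mean probing rate of at most $r_k^*/(1-\theta^*)$.

In the notation of Lemma~\ref{lem:conv}, we thus have $\limsup x\le\theta^*/(1-\theta^*)$. That lemma gives $y\le\rho x/(1+x)$, so $\limsup y\le\rho\theta^*$. On the other hand, the calculation in \eqref{eq:little} gives $\lim y=m\sum_k\gamma_k\lim R_k>\rho\theta^*$, a contradiction.

\emph{Part 2).} Part 1) gives $\liminf\mathrm{OPT}\ge V(r^*)/\rho$. Combine this with the last statement of Theorem~\ref{thm:unique}. Also $\mathcal R(\sigma)\ge1$, because an equilibrium is a feasible centralized policy.

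\emph{Part 3).} Let $\theta_0=1-e^{-x_0}$. Fix an integer $\ell\ge2$ and $\kappa,\delta>0$. Let $F$ be the law of the minimum of $1$ and an exponential time of rate $\kappa$. Then (A1) holds, and $m\to1$ as $\kappa\to0$. Take
\[
N=\ell\lfloor\theta_0M\rfloor,\qquad \gamma=\ell\theta_0,\qquad \lambda=C_s=1,\qquad C_t=0,\qquad \hat C=x_0/\gamma.
\]
Condition (A2) holds for large $\ell$. Equation \eqref{eq:fixed} then gives $1-\theta^*=1/(1+mx_0)$ and $r^*=\hat C/(1+mx_0)$. By Theorem~\ref{thm:unique}, the AoI in every equilibrium sequence tends to
\[
V(r^*)\ge\frac1{2r^*}=\frac{\ell\theta_0(1+mx_0)}{2x_0}.
\]

Now split the devices into $\ell$ groups of size $n_0=\lfloor\theta_0M\rfloor$. Assign slots of length $1+\delta$ to the groups in rotation. In the first $\delta$ time units of its slot, each device probes at rate $T$ until its first success. All channels are idle at the beginning of each slot. By symmetry, the expected number of probes of a device in its slot is at most
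\[
\frac1{n_0}\sum_{i=0}^{n_0-1}\frac M{M-i}\le\frac{-\log(1-n_0/M)}{n_0/M}\le\frac{x_0}{\theta_0}.
\]
For large $T$, at most $T/\ell$ slots of a device begin in $[0,T]$. The policy is therefore feasible.

The probability that a given device fails in some slot is at most $Te^{-\delta(1-\theta_0)T}$, and its AoI never exceeds $T$. If it never fails, then by the end of each of its slots it has delivered a packet at least as fresh as the one it held when that slot began. That packet had mean age at most $1/\lambda=1$. Hence
\[
\limsup\mathrm{OPT}\le(1+\delta)(\ell/2+1)+1.
\]
As $\ell\to\infty$, the ratio of the two bounds tends to $\theta_0(1+mx_0)/((1+\delta)x_0)$. As $\kappa,\delta\to0$, this tends to $\rho_0$. \hfill$\blacksquare$

\end{document}
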